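\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dvg}{div}

\title{Independent Vector Analysis with Arbitrary Sources:\\ Global Identification, Stability, and Attainable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard identification conditions for independent vector analysis (IVA) describe when a Fisher information matrix is nonsingular. They are therefore local, and they require real sources with densities, finite variances, and finite Fisher information. In this paper, we determine all solutions of the IVA problem without these assumptions. The sources may be real or complex, may have dependent samples, and may occupy subspaces of any dimension in each dataset. We also give the exact condition for the ordering of the sources to be common to all datasets, and show that the known pairwise condition is not sufficient. Identification is then proved to be stable: the dependence among the outputs of a demixing matrix is at least proportional to its distance from the set of solutions. This yields a robust estimator that converges at the parametric rate for every nondegenerate source distribution. For real sources that can be aligned and have finite variance and Fisher information, one further step attains the induced Cram\'er--Rao lower bound with no knowledge of the source densities.
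\end{abstract}

\section{Motivation and Introduction}
Independent vector analysis (IVA) separates several linear mixtures at once, using the dependence between corresponding sources in different datasets \cite{Kim}. With one dataset it reduces to independent component analysis (ICA). Its basic identification theorem is due to Anderson, Fu, Phlypo, and Adal{\i} \cite[Thm.~1]{AFPA}: separation fails exactly when two sources have Gaussian components, on the same datasets, whose covariances agree up to a scaling of each dataset. This is still the condition quoted for general sources \cite{Arvila}.

The proof in \cite{AFPA} characterizes the singularity of the Fisher information matrix (FIM) at the true demixing matrix. This leaves three questions. First, a nonsingular FIM does not exclude a second solution far from the true one, with different source distributions. Second, the analysis does not cover discrete sources or sources of infinite variance, and complex sources are left in \cite{AFPA} as future work. Third, neither identifiability nor a lower bound tells us what accuracy a blind estimator can reach.

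In this paper, we answer all three questions. The main result, Theorem~\ref{thm:main}, describes every solution for arbitrary source distributions. It holds in the larger model of joint independent subspace analysis (JISA), for which the identification theorem of Lahat and Jutten \cite{LJ19} covers real Gaussian sources. Even for one dataset it improves the uniqueness theorem of Gutch and Theis \cite{GT}, by removing the assumption of finite covariance. Our tool is a compact group attached to two independent copies of the data. It does the work of both the covariance matrix and the FIM, and it exists when they do not.

Earlier results are reviewed in Section~II, and notation is fixed in Section~III. The model and the objective function are given in Sections~IV and~V, and the group in Section~VI. Section~VII contains the identification conditions. Section~VIII proves stability and shows that the induced Cram\'er--Rao lower bound (iCRLB) of \cite{AFPA} can be attained. Section~IX gives examples, including a counterexample to the common permutation condition of \cite[Thm.~2]{AFPA}. The last section lists remaining problems.

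\section{Review of Existing Identification Results}
We group the closest results by the kind of argument they use.

\subsection{Fisher information and second-order statistics}
Besides \cite{AFPA}, necessary and sufficient conditions for IVA based on second-order statistics are given in \cite{Via,LJ16}. Complex Gaussian IVA is studied in \cite{ALA}. For JISA with real Gaussian sources and uncorrelated samples, \cite{LJ19} expresses identifiability through irreducibility and equivalence of the source covariances, using a coupled form of Schur's lemma \cite{LJS}. We use the distributional versions of these two notions, and our treatment of the Gaussian part is also an argument of Schur type.

\subsection{Characterizations of the Gaussian distribution}
For one dataset of scalar sources, global results follow from the Darmois--Skitovich theorem and its relatives \cite{Comon,EK,Forre}. For one real dataset with finite covariance, the factorization into irreducible independent subspaces is unique apart from its Gaussian part \cite{GT}.

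Courtade \cite{Courtade} characterizes, without moment assumptions, the measures that factor along a given family of \emph{orthogonal} decompositions. He also considers the exchange of components between two independent copies. Our Lemma~\ref{lem:two} follows from his theorem applied to two subspaces, and we include a short direct proof. In source separation the competing decompositions are oblique, and without a covariance they cannot be whitened in the usual way. We overcome this by compactness. That idea is classical for the symmetry group \cite{Billingsley} and the decomposability semigroup \cite{Urbanik} of a measure. Stabilizer groups are also used to discuss blind source separation in \cite{OM}.

\subsection{Estimation with unknown source distributions}
For real ICA, estimating functions are studied in \cite{AC}, and an efficient estimator is constructed under regularity conditions on the densities in \cite{CB}. A parametric rate without moment assumptions is given for a robust ICA method in \cite{RICA}, assuming that its population criterion has a unique minimizer. Our estimators are built from known devices: minimum distance estimation \cite{DL}, one-step adaptive estimation with sample splitting \cite{Bickel}, and score matching \cite{Hyvarinen}. The new ingredient is Theorem~\ref{thm:stable}, which makes these devices work for all the sources considered here.

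\section{Mathematical Preliminaries}
Let $\F$ be $\R$ or $\mathbb{C}$. We write $M^*$ for the conjugate transpose, $\|M\|$ for the Frobenius norm, and $\ran M$ for the range. A \emph{projector} is a matrix with $P^2=P$; it need not be Hermitian. The symbols $\ci$ and $\eqd$ denote independence and equality in distribution.

Given $d=d_1+\dots+d_K$, let $\cA$ be the set of block diagonal matrices $M=\bigoplus_{k=1}^K M^{[k]}$ with $M^{[k]}\in\F^{d_k\times d_k}$. Its invertible members form the group $\cA^\times$. We identify $\F^{d\times V}$ with $\R^p$, where $p=dV$ or $2dV$, using the inner product $\langle U,X\rangle=\operatorname{Re}\operatorname{tr}(U^*X)$. A matrix $M\in\cA$ acts on this space by left multiplication, with adjoint $M^*$. A random matrix is \emph{Gaussian} if it is Gaussian as a real vector. Its covariance may be singular, and circularity is not assumed.

Besides textbook facts, we use two published results.
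\begin{enumerate}
\item[(F1)] (Ghurye and Olkin \cite{GO}.) Let $\xi_0,\xi_1$ be independent random vectors in $\R^q$, and let $A_0,A_1,B_0,B_1$ be invertible $q\times q$ matrices. If $A_0\xi_0+A_1\xi_1\ci B_0\xi_0+B_1\xi_1$, then $\xi_0$ and $\xi_1$ are Gaussian.
\item[(F2)] (Vapnik--Chervonenkis inequality \cite[Chs.~2--4]{DevLug}.) Take $T$ independent samples from any distribution on $\R^p$. With probability at least $1-\delta$, every intersection of at most $p$ closed half-spaces has empirical frequency within $C_p\sqrt{(1+\log(1/\delta))/T}$ of its probability. The constant $C_p$ depends only on $p$.
\end{enumerate}

\section{IVA Problem Formulation}
We observe $K$ datasets of $V$ samples,
\[
X^{[k]}=A^{[k]}S^{[k]}\in\F^{d_k\times V},\qquad 1\le k\le K,
\]
with unknown invertible $A^{[k]}$. Stacking them gives $X=AS$ with $A\in\cA^\times$. The rows of $S$ are partitioned into $N$ nonempty groups. The rows of group $n$ form the source $S_n$, and $E_n\in\cA$ is the diagonal projector onto these rows. The sources $S_1,\dots,S_N$ are mutually independent. Within a source, any dependence across rows and samples is allowed.

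This is the JISA model. The IVA model is the case in which each group has exactly one row in each dataset, so that $d_k=N$. Our only standing assumption is the following.
\begin{enumerate}
\item[(A)] If $M\in\cA$ and $MS$ is almost surely constant, then $M=0$.
\end{enumerate}
In IVA, (A) says only that no row of $S$ is deterministic. It cannot be dropped, since a deterministic row can be added to another row without affecting independence.

For a demixing matrix $W$, put $G=WA$ and $Y=WX=GS$, and let $Y_m$ consist of the rows of $Y$ in group $m$. We call $G\in\cA^\times$ a \emph{solution} if $Y_1,\dots,Y_N$ are mutually independent, and write $\cG$ for the set of solutions. The solutions correspond to all ways $X=(AG^{-1})Y$ of representing the data in the model.

An IVA model is \emph{identifiable} if every solution has the form $G^{[k]}=\Lambda^{[k]}\Pi^{[k]}$, with $\Lambda^{[k]}$ diagonal and $\Pi^{[k]}$ a permutation matrix. It is \emph{aligned} if, moreover, $\Pi^{[1]}=\dots=\Pi^{[K]}$ for every solution. Both notions are global.

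\section{IVA Objective Function}
The usual objective is the mutual information $\mathcal{I}(G)$ among $Y_1,\dots,Y_N$. In general it is defined as the Kullback--Leibler divergence of their joint distribution from the product of its marginals. We use a weaker measure of dependence, which can be estimated uniformly over all distributions. Regard $Y_m$ as a vector in $\R^{p_m}$, where $\sum_m p_m=p$, and define
\begin{equation}\label{eq:Delta}
\Delta(G)\triangleq\sup_{H_1,\dots,H_N}\Big|\Pr\{Y_m\in H_m\text{ for all }m\}-\prod_{m=1}^N\Pr\{Y_m\in H_m\}\Big|.
\end{equation}
Here $H_m$ ranges over the intersections of at most $p_m$ closed half-spaces.

Orthants are among these sets. Hence $\Delta(G)$ bounds the difference between the distribution function of $Y$ and the product of those of the $Y_m$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\mathcal{I}(G)\ge2\Delta(G)^2 .
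\end{equation}
On $\cA^\times$, both objectives vanish exactly at the solutions.

Call $G$ \emph{normalized} if, in each block $G^{[k]}$, the rows belonging to any one group are orthonormal. Every $G\in\cA^\times$ can be normalized by a left factor in $\cA^\times$ that commutes with all $E_m$. Such factors preserve $\Delta$ and $\cG$. We define the separation error
\[
\err(G)\triangleq\inf_{\bar G\in\cG}\|G'-\bar G\|,\qquad G'\text{ a normalization of }G.
\]
Two normalizations differ by a unitary factor of the same kind, so the choice does not matter. Since $I\in\cG$, we have $\err(G)\le2\sqrt d$. For an identifiable IVA model, $\err(G)^2$ is the sum of the squared interference coefficients of $G'$ under the best admissible ordering of its rows.

\section{IVA Exchange Group}
Here we introduce the object that replaces the FIM. Call a projector $P\in\cA$ a \emph{splitting} if $PS\ci(I-P)S$. Let $S'$ be an independent copy of $S$. The \emph{exchange group} is
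\[
\Gamma\triangleq\big\{\gamma\in\cA^\times:\ (S+S',\gamma(S-S'))\eqd(S+S',S-S')\big\}.
\]

\begin{lemma}\label{lem:group}
The set $\Gamma$ is a compact group, and a projector $P\in\cA$ is a splitting if and only if $I-2P\in\Gamma$. Moreover, there is $\Omega\in\cA^\times$ such that $\Omega P\Omega^{-1}$ is Hermitian for every splitting $P$.
\end{lemma}
\begin{IEEEproof}
As the stabilizer of a distribution, $\Gamma$ is a group. Suppose that $\gamma_i\in\Gamma$ and $\|\gamma_i\|\to\infty$. Along a subsequence, $\gamma_i/\|\gamma_i\|\to M\ne0$. The distribution of $\gamma_i(S-S')$ does not depend on $i$, so $M(S-S')=0$ almost surely. Then $MS$ is almost surely constant, contrary to (A). Thus $\Gamma$ is bounded. A limit of members of $\Gamma$ satisfies the defining identity, and it is invertible because their inverses are bounded. Hence $\Gamma$ is compact.

The matrices $S+S'$ and $(I-2P)(S-S')$ are the sum and difference of the pair
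\[
\big((I-P)S+PS',\ \ PS+(I-P)S'\big).
\]
So $I-2P\in\Gamma$ if and only if this pair is distributed as $(S,S')$. That is the case when $P$ is a splitting. Conversely, $(I-P)S+PS'\eqd S$ gives $(PS,(I-P)S)\eqd(PS',(I-P)S)$, so $P$ is a splitting.

Finally, let $\Omega=(\int_\Gamma\gamma^*\gamma\,d\gamma)^{1/2}$, where $d\gamma$ is Haar measure. Then $\Omega\gamma\Omega^{-1}$ is unitary for all $\gamma\in\Gamma$. A unitary matrix whose square is $I$ is Hermitian, which proves the last claim.
\end{IEEEproof}

The splittings of $\Omega S$ are the matrices $\Omega P\Omega^{-1}$. When we replace $S$ by $\Omega S$ and conjugate all projectors accordingly, we say that we work in \emph{white coordinates}. In these coordinates every splitting is Hermitian, although no moment need exist.

The next lemma, proved in Appendix~\ref{app:local}, says that finitely many bounded statistics detect a departure from the splittings at first order. For $f\in C_c^\infty(\R^{2p})$, put
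\[
\Psi_f(g)\triangleq\E f\big(S+S',g(S-S')\big),\qquad g\in\cA^\times.
\]

\begin{lemma}\label{lem:local}
There are $f_1,\dots,f_q\in C_c^\infty(\R^{2p})$ and $\epsilon_0,C>0$ with the following property. If $Q\in\cA$ is a projector and $I-2Q$ is within $\epsilon_0$ of $\Gamma$, then some splitting $\tilde Q$ satisfies
\[
\|Q-\tilde Q\|\le C\max_{l\le q}|\Psi_{f_l}(I-2Q)-\Psi_{f_l}(I)|.
\]
\end{lemma}

\section{IVA Identification Conditions}
A source may itself consist of independent parts. We therefore state the conditions in terms of its smallest parts.

\begin{definition}[Decomposition]
A \emph{decomposition} is a set of nonzero projectors $P_1,\dots,P_r\in\cA$ with sum $I$, such that $P_iP_j=0$ for $i\ne j$ and $P_1S,\dots,P_rS$ are mutually independent. A nonzero splitting is \emph{irreducible} if it is not a sum $P'+P''$ of nonzero projectors in $\cA$ with $P'P''=P''P'=0$ and $P'S\ci P''S$. A decomposition is \emph{complete} if all its members are irreducible.
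\end{definition}

Replacing a reducible member by $P'$ and $P''$ gives another decomposition. Since $r\le d$, every decomposition can be refined to a complete one. We fix a complete refinement $P_1,\dots,P_r$ of $E_1,\dots,E_N$ and call its members \emph{atoms}. An atom $P_j$ is Gaussian if $P_jS$ is Gaussian.

\begin{definition}[Twins]
Two distinct atoms $P_i,P_j$ are \emph{twins} if both are Gaussian and $P_iS\eqd DS+\text{const}$ for some $D\in P_i\cA P_j$ that maps $\ran P_j$ bijectively onto $\ran P_i$.
\end{definition}

Let $\cB$ be the set of $B\in\cA^\times$ with the following three properties:
\begin{itemize}
\item $BS\eqd S+\text{const}$;
\item $BP_j=P_jB=P_j$ for every atom without a twin;
\item $P_iBP_j=0$ whenever $P_i$ and $P_j$ are distinct and are not twins.
\end{itemize}
Thus the members of $\cB$ mix twins among themselves and leave everything else fixed.

\begin{theorem}[All Solutions]\label{thm:main}
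Let $S$ have any real or complex distribution with independent sources satisfying (A).
\begin{enumerate}
\item[(a)] The complete decompositions are exactly the sets $\{BP_jB^{-1}:1\le j\le r\}$ with $B\in\cB$.
\item[(b)] A matrix $G\in\cA^\times$ is a solution if and only if there are $B\in\cB$ and a partition $\mathcal{J}_1,\dots,\mathcal{J}_N$ of $\{1,\dots,r\}$ such that
\[
G^{-1}E_mG=\sum_{j\in\mathcal{J}_m}BP_jB^{-1},\qquad1\le m\le N.
\]
\item[(c)] If there are no twins, then $\cB=\{I\}$ and the complete decomposition is unique. Otherwise there is a continuum of complete decompositions.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) If $BS\eqd S+\text{const}$, then conjugation by $B$ permutes the decompositions and preserves refinement. So each of the stated sets is a complete decomposition.

For the converse we may work in white coordinates. Let $P_0$ be the sum of the Gaussian atoms, and let $R$ be the covariance operator of $P_0S$ on $\R^p$. Define
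\begin{equation}\label{eq:C}
\cC\triangleq\Big\{M+\sum_{P_j\text{ not Gaussian}}c_jP_j:\ c_j\in\R,\ M\in P_0\cA P_0,\ MR=RM\Big\}.
\end{equation}
This is a real algebra that contains $I$ and is closed under ${}^*$. By Lemma~\ref{lem:algebra} below, the irreducible splittings are its minimal nonzero Hermitian projectors.

For two such projectors, write $P\approx Q$ if $Q\cC P\ne\{0\}$. Suppose that $0\ne M\in Q\cC P$. The spectral projectors of $M^*M$ for nonzero eigenvalues are real polynomials in $M^*M$ without constant term, so they lie in $P\cC P$. Minimality gives $M^*M=\lambda P$ with $\lambda>0$, and likewise $MM^*=\lambda Q$. Thus $D=\lambda^{-1/2}M$ satisfies
\begin{equation}\label{eq:iso}
D\in Q\cC P,\qquad D^*D=P,\qquad DD^*=Q.
\end{equation}
It follows that $\approx$ is an equivalence relation and that equivalent projectors have the same rank. Inequivalent projectors satisfy $QP=0$, because $I\in\cC$.

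Distinct atoms with $P_j\approx P_i$ are twins. Indeed, a non-Gaussian atom commutes with all of $\cC$, so both must be Gaussian. For $D\in P_i\cC P_j$ as in \eqref{eq:iso}, the covariance of $DS$ is $DRD^*=RP_i$, which is the covariance of $P_iS$.

Now let $\{Q_j\}$ be any complete decomposition. For an equivalence class $c$, let $Z_c$ and $Z'_c$ be the sums of the $P_j$ and of the $Q_j$ in that class. Then $Z_cZ'_{c'}=0$ for $c\ne c'$, and so $Z_c=Z_cZ'_c=Z'_c$. Comparing ranks, the two decompositions have equally many members in each class. Number the $Q_j$ so that $P_j\approx Q_j$, and choose $D_j\in Q_j\cC P_j$ as in \eqref{eq:iso}. If $P_j$ is the only atom in its class, then $Q_j=P_j$, and we take $D_j=P_j$.

The matrix $B=\sum_jD_j\in\cC$ is unitary and satisfies $BP_jB^{-1}=Q_j$. It commutes with every $Z_c$, and it fixes every atom without a twin. In particular it fixes the non-Gaussian atoms. Since also $BRB^*=R$, we have $BS\eqd S+\text{const}$. Hence $B\in\cB$.

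(b) The matrix $G$ is a solution if and only if the projectors $G^{-1}E_mG$ form a decomposition. Refine this decomposition and apply (a). Conversely, grouping the members of a decomposition gives a decomposition.

(c) The first claim follows from (a) and the definition of $\cB$. Suppose that $P_i$ and $P_j$ are twins through $D$, and let $D^-\in P_j\cA P_i$ be the inverse map. Put
\begin{equation}\label{eq:rot}
B_\theta=I+(\cos\theta-1)(P_i+P_j)+\sin\theta\,(D-D^-),\qquad B_\theta^{-1}=B_{-\theta}.
\end{equation}
After centering, $P_iS$ and $DS$ are independent and identically distributed Gaussian matrices, independent of $(I-P_i-P_j)S$. The matrix $B_\theta$ rotates this pair by the angle $\theta$, so $B_\theta\in\cB$. Finally, $P_i(B_\theta P_iB_\theta^{-1})P_i=\cos^2\theta\,P_i$, so a continuum of different decompositions arises.
\end{IEEEproof}

The following two lemmas complete the proof. Both are stated in white coordinates. There, a Hermitian projector $P\in\cA$ is a splitting if and only if the characteristic function $\hat\mu(U)=\E e^{i\langle U,S\rangle}$ satisfies
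\begin{equation}\label{eq:cf}
\hat\mu(U)=\hat\mu(PU)\,\hat\mu((I-P)U)\qquad\text{for all }U.
\end{equation}

\begin{lemma}[cf.\ \cite{Courtade}]\label{lem:two}
Let $P$ be an irreducible splitting such that $PS$ is not Gaussian. Then $QP=PQ\in\{0,P\}$ for every splitting $Q$.
\end{lemma}
\begin{IEEEproof}
We use the standard decomposition for two subspaces \cite{Halmos}. Put $P^{(1)}=P$ and $P^{(0)}=I-P$, and similarly for $Q$. For $a,b\in\{0,1\}$, let $C_{ab}$ be the Hermitian projector onto $\ran P^{(a)}\cap\ran Q^{(b)}$, and let $Z=I-\sum_{a,b}C_{ab}$. These five projectors lie in $\cA$, are mutually orthogonal, and commute with $P$ and $Q$.

Put $L_{ab}=Q^{(b)}P^{(a)}$. The equality $\|L_{ab}x\|=\|x\|$ forces $x\in\ran C_{ab}$. Hence $L_{ab}$ is a strict contraction on $\ran Z$, and $L_{ab}^\ell Z\to0$ as $\ell\to\infty$.

By \eqref{eq:cf}, $\hat\mu(U)=\prod_{a,b}\hat\mu(L_{ab}U)$. Iterating gives $\hat\mu(U)=\prod_w\hat\mu(wU)$, where $w$ runs over the $4^\ell$ words of length $\ell$ in the $L_{ab}$. For $w=L_{ab}^\ell$ we have $wU=C_{ab}U+L_{ab}^\ell ZU$. Every other word annihilates all four $C_{ab}$, so that $wU=wZU$. Let $\rho_\ell$ be the product of $\hat\mu(wZU)$ over these other words. Then
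\[
\hat\mu(U)=\rho_\ell\prod_{a,b}\hat\mu(C_{ab}U+L_{ab}^\ell ZU),\qquad
\hat\mu(ZU)=\rho_\ell\prod_{a,b}\hat\mu(L_{ab}^\ell ZU).
\]
The second identity shows that $\rho_\ell\to\hat\mu(ZU)$. The first then gives $\hat\mu(U)=\hat\mu(ZU)\prod_{a,b}\hat\mu(C_{ab}U)$ for every $U$. Thus $ZS$ and the four $C_{ab}S$ are mutually independent.

Since $P=C_{11}+C_{10}+PZ$ is irreducible, it equals one of these three terms. The first two cases give the claim, so suppose that $P=PZ$. The map $Q^{(b)}:\ran(P^{(a)}Z)\to\ran(Q^{(b)}Z)$ is injective, because its kernel lies in $\ran C_{a,1-b}\cap\ran Z$. The same holds with $P$ and $Q$ interchanged. The four ranges therefore have the same dimension, and these maps are bijective. Now $P^{(0)}ZS\ci P^{(1)}ZS$, and the two linear forms
\[
Q^{(b)}ZS=Q^{(b)}(P^{(0)}ZS)+Q^{(b)}(P^{(1)}ZS),\qquad b=0,1,
\]
are independent. Written in real coordinates on the four ranges, they satisfy the hypotheses of (F1). So $PS=PZS$ is Gaussian, a contradiction.
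\end{IEEEproof}

\begin{lemma}\label{lem:algebra}
The splittings are exactly the Hermitian projectors in the algebra $\cC$ of \eqref{eq:C}. The irreducible splittings are the minimal nonzero ones. Mutually orthogonal nonzero splittings with sum $I$ form a decomposition.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:two}, every splitting is the sum of some non-Gaussian atoms and a Hermitian projector $Q_0\in P_0\cA P_0$. Since the atoms form a decomposition, a matrix of this form is a splitting if and only if $Q_0S\ci(P_0-Q_0)S$. As $P_0S$ is Gaussian, this means $Q_0R(P_0-Q_0)=0$. Because $R=P_0RP_0$ is self-adjoint, that is equivalent to $Q_0R=RQ_0$. This proves the first claim.

If a splitting is reducible, its parts $P'$ and $P''$ are smaller nonzero splittings. Conversely, if $P'$ is a nonzero splitting strictly below $P$, then $(P-P')S=P(I-P')S$ is independent of $P'S$, so $P$ is reducible. The last claim follows by applying \eqref{eq:cf} repeatedly.
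\end{IEEEproof}

We now specialize to IVA. For $\alpha\subseteq\{1,\dots,K\}$, let $S_{n,\alpha}$ consist of the rows of $S_n$ in the datasets $\alpha$. Following \cite{AFPA}, we say that $S_n$ has an \emph{$\alpha$-Gaussian} component if $S_{n,\alpha}$ is Gaussian and independent of $S_{n,\alpha^c}$. We do not require its covariance to be nonsingular.

\begin{theorem}[Global IVA Nonidentifiability]\label{thm:iva}
A real or complex IVA model satisfying (A) fails to be identifiable if and only if there are $\alpha\ne\emptyset$ and $m\ne n$ such that $S_m$ and $S_n$ have $\alpha$-Gaussian components and
\begin{equation}\label{eq:cond}
S_{m,\alpha}\eqd DS_{n,\alpha}+\text{const}
\end{equation}
for some invertible diagonal matrix $D$ over $\F$.
\end{theorem}
\begin{IEEEproof}
In IVA the matrices in $E_n\cA E_n$ are diagonal. So each atom $P_j$ selects the rows of one source in some set $\alpha_j$ of datasets, which we call its \emph{support}. A matrix in $P_i\cA P_j$ can be a bijection between the two ranges only if $\alpha_i=\alpha_j$, and it then acts by one scalar in each dataset. Twins therefore belong to different sources and satisfy \eqref{eq:cond}.

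If the stated condition fails, there are no twins. By Theorem~\ref{thm:main}, $G^{-1}E_mG$ is then a diagonal projector for every solution $G$. Its $k$th block has rank one, so it is $e_ne_n^\Tp$ for some standard basis vector $e_n$. Hence row $m$ of $G^{[k]}$ is a multiple of $e_n^\Tp$, and the model is identifiable.

If the condition holds, apply \eqref{eq:rot} to the projectors onto the two $\alpha$-Gaussian components. The proof that $B_\theta S\eqd S+\text{const}$ did not use irreducibility. So $B_{\pi/4}$ is a solution, and it mixes $S_m$ with $S_n$.
\end{IEEEproof}

It remains to decide when the ordering is common to all datasets.

\begin{definition}[Grouping]
A \emph{grouping} of an IVA model is a partition of its atoms into classes such that, in each class, the supports partition $\{1,\dots,K\}$.
\end{definition}

\begin{theorem}[Common Permutation]\label{thm:perm}
An identifiable IVA model is aligned if and only if the grouping by source is its only grouping.
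\end{theorem}
\begin{IEEEproof}
An identifiable model has no twins. By Theorem~\ref{thm:main}, a solution satisfies $G^{-1}E_mG=\sum_{j\in\mathcal{J}_m}P_j$. Every block of the left side has rank one, so the sets $\mathcal{J}_m$ form a grouping. Conversely, every grouping has $N$ classes and is obtained in this way from a solution whose blocks are permutation matrices. The permutations of a solution coincide exactly when each $G^{-1}E_mG$ is some $E_n$, that is, when its grouping is the one by source.
\end{IEEEproof}

Section~\ref{sec:counter} shows that this condition cannot be checked on pairs of sources, or even on all proper subfamilies.

\subsection{Special Cases}
For real sources, let $R_{n,\alpha}$ be the covariance of $\operatorname{vec}(S_{n,\alpha})$. Then \eqref{eq:cond} reads
\[
R_{m,\alpha}=(I_V\otimes D)R_{n,\alpha}(I_V\otimes D),
\]
which is the condition of \cite[Thm.~1]{AFPA}. That condition therefore governs global identifiability for all source distributions.

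For complex sources, let $\tilde R_{n,\alpha}$ be the pseudo-covariance. Then \eqref{eq:cond} requires one matrix $D$ to satisfy both
\[
R_{m,\alpha}=(I_V\otimes D)R_{n,\alpha}(I_V\otimes D)^*
\quad\text{and}\quad
\tilde R_{m,\alpha}=(I_V\otimes D)\tilde R_{n,\alpha}(I_V\otimes D).
\]
The second equation describes exactly the additional diversity supplied by noncircularity.

For subspaces, it is customary to take the sources to be irreducible \cite{GT,LJ19}.

\begin{corollary}[JISA with Arbitrary Sources]\label{cor:jisa}
Assume (A), and suppose that every $E_n$ is irreducible. The following are equivalent.
\begin{enumerate}
\item[(i)] For every solution $G$ there is a permutation $\pi$ with $G^{-1}E_mG=E_{\pi(m)}$ for all $m$.
\item[(ii)] No two distinct Gaussian sources satisfy $S_m\eqd(\bigoplus_kD^{[k]})S_n+\text{const}$, where each $D^{[k]}$ is an invertible map from the rows of $S_n$ in dataset $k$ to those of $S_m$.
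\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The atoms are the $E_n$, and (ii) says that there are no twins. In Theorem~\ref{thm:main}(b) the $N$ sets $\mathcal{J}_m$ are nonempty, hence singletons. So (ii) implies (i). If (ii) fails, the solution $B_{\pi/4}$ violates (i).
\end{IEEEproof}

Real Gaussian sources with $V=1$ give the setting of \cite{LJ19}. Real sources with finite covariance and $K=V=1$ give that of \cite{GT}. Corollary~\ref{cor:jisa} needs none of these restrictions.

\section{Error Bounds and the iCRLB}
We next make Theorem~\ref{thm:main} quantitative. The first two results hold for the full JISA model, whether or not it is identifiable.

\begin{theorem}[Global Stability]\label{thm:stable}
Under (A), there is $c>0$, depending only on the distribution of the sources, such that for all $G\in\cA^\times$,
\[
\Delta(G)\ge c\,\err(G)\qquad\text{and}\qquad\mathcal{I}(G)\ge2c^2\err(G)^2.
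\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:pinsker} it suffices to prove the first inequality. If it fails, there are normalized $G_i\in\cA^\times$ with $\Delta_i\triangleq\Delta(G_i)<\err(G_i)/i$. Then $\Delta_i\to0$, and along a subsequence $G_i$ converges to a normalized $G\in\cA$. We show that $\err(G_i)=O(\Delta_i)$, which is a contradiction.

\emph{Step 1: the limit is a solution.} We have $G_iS\to GS$ pointwise and $\Delta_i\to0$. So the distribution function of $GS$ factors over the groups at every point none of whose coordinates is a point mass of the corresponding marginal. By right continuity it factors everywhere, and the groups of $GS$ are independent.

Suppose that $w^*G^{[k]}=0$, and split $w=\sum_mw_m$ according to the groups. The independent terms $w_m^*G^{[k]}S^{[k]}$ have sum zero, so each is almost surely constant. By (A), $w_m^*G^{[k]}=0$, and normalization gives $w_m=0$. Thus $G$ is invertible, and $G\in\cG$.

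\emph{Step 2: each projector is close to a splitting.} Put $Q_m=G_i^{-1}E_mG_i$, suppressing the index $i$. By Step 1 and Lemma~\ref{lem:group}, $I-2Q_m$ converges to a member of $\Gamma$. Let $\xi=(G_iS,G_iS')\in\R^{2p}$, and let $\xi'$ be obtained by exchanging group $m$ between the two copies. For $f$ among $f_1,\dots,f_q$, put
\[
h(y,y')=f\big(G_i^{-1}(y+y'),\,G_i^{-1}(y-y')\big).
\]
Then $\E h(\xi)=\Psi_f(I)$ and $\E h(\xi')=\Psi_f(I-2Q_m)$.

The distribution function of $\xi$ is within $2\Delta_i$ of the product of the distribution functions of its $2N$ groups. That product is unchanged by the exchange. Hence the distribution functions of $\xi$ and $\xi'$ differ by at most $4\Delta_i$. Since $h$ has compact support, Fubini's theorem gives $\E h(\xi)=\int\partial_1\cdots\partial_{2p}h(z)\Pr\{\xi\le z\}\,dz$, and likewise for $\xi'$. Therefore
\[
|\Psi_f(I-2Q_m)-\Psi_f(I)|\le4\Delta_i\,\|\partial_1\cdots\partial_{2p}h\|_{L^1}=O(\Delta_i),
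\]
because $G_i$ and $G_i^{-1}$ are bounded. For large $i$, Lemma~\ref{lem:local} gives splittings $\tilde Q_m=Q_m+O(\Delta_i)$. The rank of a projector is its trace, so $\tilde Q_m$ and $Q_m$ have the same rank for large $i$.

\emph{Step 3: the splittings can be made compatible.} Work in white coordinates. The matrix $\Sigma=\sum_m\tilde Q_m=I+O(\Delta_i)$ is positive definite and lies in $\cC$. So does $\Sigma^{-1/2}$, which is a real polynomial in $\Sigma$. The Hermitian matrices
\[
\bar Q_m=\Sigma^{-1/2}\tilde Q_m\Sigma^{-1/2}\in\cC
\]
have sum $I$, and their ranks have sum $d$. Hence $\F^d$ is the direct sum of their ranges, and they are the projectors of this direct sum. By Lemma~\ref{lem:algebra} they form a decomposition. Also $\bar Q_m=Q_m+O(\Delta_i)$.

Return to the original coordinates and put $\bar G=\sum_mE_mG_i\bar Q_m$. Since $G_i=\sum_mE_mG_iQ_m$, we have $\bar G=G_i+O(\Delta_i)$. In particular $\bar G$ is invertible for large $i$. The matrices $E_m\bar GS=E_mG_i(\bar Q_mS)$ are mutually independent. Thus $\bar G\in\cG$, and $\err(G_i)=O(\Delta_i)$.
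\end{IEEEproof}

Now suppose that we observe $T$ independent copies of $X$, which we call \emph{records}. The usual case of independent and identically distributed samples is $V=1$, with sample size $T$. Let $\Delta_T(W)$ be \eqref{eq:Delta} computed from the empirical distribution of $WX$. It takes finitely many values, so it has a minimizer over $\cA^\times$. It is a semialgebraic function of $W$ and the data, so the minimizer can be chosen measurably.

\begin{theorem}[Parametric Rate for Arbitrary Sources]\label{thm:rate}
Assume (A), and let an adversary replace at most $\epsilon T$ of the records. With probability at least $1-\delta$, every minimizer $\tilde W$ of $\Delta_T$ satisfies
\[
\err(\tilde WA)\le C\Big(\epsilon+\sqrt{\frac{1+\log(1/\delta)}{T}}\Big).
\]
The constant $C$ depends on the distribution of the sources, but not on $A$, $T$, $\epsilon$, or $\delta$.
\end{theorem}
\begin{IEEEproof}
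For every $W\in\cA^\times$, each event in \eqref{eq:Delta} says that $X$ lies in an intersection of at most $p$ half-spaces. By (F2), with probability at least $1-\delta$ all their empirical frequencies are correct to within $\eta=\epsilon+C_p\sqrt{(1+\log(1/\delta))/T}$. Then $|\Delta_T(W)-\Delta(WA)|\le(N+1)\eta$ for all $W$. Comparing $\tilde W$ with $A^{-1}$ gives $\Delta(\tilde WA)\le2(N+1)\eta$. Now apply Theorem~\ref{thm:stable}.
\end{IEEEproof}

\subsection{Attaining the iCRLB}
We return to real IVA, with the assumptions under which the FIM of \cite{AFPA} is defined.
\begin{enumerate}
\item[(B)] Each $S_n$ has mean zero, finite second moments, and a square-integrable score $\Phi_n=\Phi_n(S_n)\in\R^{K\times V}$. That is,
\begin{equation}\label{eq:stein}
\E\nabla h(S_n)=\E\{h(S_n)\Phi_n\}\qquad\text{for all }h\in C_c^\infty(\R^{K\times V}).
\end{equation}
\end{enumerate}
For a smooth density $p_n$, the score is $-\nabla\log p_n$. Write the $k$th rows of $S_n$ and $\Phi_n$ as vectors $s_n^{[k]},\phi_n^{[k]}\in\R^V$. Let $z$ be the vector with entries
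\[
z_{m,n}^{[k]}=(\phi_m^{[k]})^\Tp s_n^{[k]},\qquad m\ne n,\quad1\le k\le K.
\]
Then $F=\E\{zz^\Tp\}$ is the FIM of one record for the off-diagonal entries of $G$.

By truncation, \eqref{eq:stein} extends to affine $h$. Hence $\E\Phi_n=0$ and $\E\{\phi_n^{[k]}(s_n^{[l]})^\Tp\}=\delta_{k,l}I_V$. As in \cite{AFPA}, it follows that $F$ is block diagonal, with one block for each pair $m<n$:
\begin{equation}\label{eq:FIM}
V\begin{bmatrix}\mathcal{K}_{m,n}&I_K\\I_K&\mathcal{K}_{n,m}\end{bmatrix},\qquad
[\mathcal{K}_{m,n}]_{k,l}=\frac1V\E\{z_{m,n}^{[k]}z_{m,n}^{[l]}\}.
\end{equation}
The bound of \cite{AFPA} for $T$ records is $F^{-1}/T$. It is computed as if the source densities were known. The next theorem, proved in Appendix~\ref{app:eff}, shows that this knowledge is asymptotically unnecessary.

\begin{theorem}[Blind Attainment of the iCRLB]\label{thm:eff}
There is an estimator $\hat W$, depending only on the $T$ records, with the following property for every aligned real IVA model satisfying (B). The matrix $F$ is nonsingular. After the rows of $\hat WA$ are reordered by a common permutation and scaled to give a unit diagonal, the vector $\hat g$ of off-diagonal entries of its blocks satisfies
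\[
\sqrt T\,\hat g\ \longrightarrow\ \mathcal{N}(0,F^{-1})\qquad\text{in distribution}.
\]
In particular, the limiting distribution of $\sqrt T\,\hat g_{m,n}^{[k]}$ has variance $V^{-1}e_k^\Tp(\mathcal{K}_{m,n}-\mathcal{K}_{n,m}^{-1})^{-1}e_k$.
\end{theorem}

\section{Examples of Identification and Alignment}
\subsection{Sources without moments or densities}
Let $V=1$, and let every IVA source have the same spherical Cauchy distribution on $\R^K$, with characteristic function $e^{-\|u\|}$. This function does not factor over any nontrivial partition of the coordinates. So each source is one non-Gaussian atom, and the model is aligned by Theorems~\ref{thm:iva} and~\ref{thm:perm}. Although the sources have no mean, Theorem~\ref{thm:rate} gives a squared error of order $1/T$. Similarly, Theorem~\ref{thm:iva} shows that real or complex sources with finite alphabets are always identifiable under (A), and the same rate applies to them.

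\subsection{Alignment is not a pairwise property}\label{sec:counter}
A source is \emph{$\alpha$-independent} if $S_{n,\alpha}\ci S_{n,\alpha^c}$. Theorem~2 of \cite{AFPA} asserts that an identifiable model is aligned if and only if no two sources are $\alpha$-independent for the same $\alpha$, understood to be a nonempty proper subset. This condition is necessary, since two such sources can exchange their parts. It is not sufficient.

Take $N=3$ and $K=6$. Take nine independent bivariate Gaussian vectors, each with unit variances and correlation $1/2$. Place them on the following pairs of datasets:
\[
\begin{array}{c|ccc}
S_1&\{1,4\}&\{2,5\}&\{3,6\}\\
S_2&\{3,5\}&\{1,6\}&\{2,4\}\\
S_3&\{2,6\}&\{3,4\}&\{1,5\}
\end{array}
\]
For $V>1$, repeat this independently over the samples. The nine atoms have different supports, so there are no twins and the model is identifiable.

A source is $\alpha$-independent exactly when $\alpha$ is a union of pairs from its row. The pairs in any two rows form one cycle through all six datasets. So no two sources share a nonempty proper $\alpha$, and the pairwise condition holds. However, each column of the array also partitions the datasets. The columns are a second grouping, and the model is not aligned. The outputs of the second solution are exactly independent, so it is a global minimizer of the mutual information.

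The construction extends to every $N\ge3$. Index $K=N!$ datasets by the permutations $\pi$ of $\{1,\dots,N\}$. Give source $n$ the $N$ Gaussian atoms with supports $\alpha_{n,m}=\{\pi:\pi(n)=m\}$, with all correlations inside an atom equal to $1/2$. The supports are distinct, so the model is identifiable.

Two distinct cells $(n,m)$ have disjoint supports exactly when they share a row or a column. Cells that pairwise share a row or a column all lie in one row or all in one column. So each class of a grouping is a full row or a full column. The columns give a second grouping of the whole model, but no full column remains once a source is removed. Thus every proper subfamily of the sources is aligned, while the whole family is not.

\section{Conclusion}
We have described all solutions of the IVA and JISA problems for real or complex sources, assuming only nondegeneracy. The only ambiguities beyond the trivial ones are the mixing of Gaussian twins and the regrouping of atoms. For real IVA, the first is governed globally by the condition that \cite{AFPA} found locally. The second can involve all sources at once. Identification is always stable at first order, which gives the parametric rate in general and leads to an estimator attaining the iCRLB.

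Several problems remain. The constant in Theorem~\ref{thm:stable} comes from compactness, and explicit values for useful source families would be of interest. We make no claim that $\Delta_T$ can be minimized efficiently. Finally, our estimation results use independent records, and it would be useful to extend them to a single long record of a stationary process.

\appendices
\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
When $g$ ranges over a compact subset of $\cA^\times$, the function $f(u,gx)$ vanishes outside a fixed compact set of $(u,x)$. We may therefore differentiate under the expectation, and $\Psi_f$ is smooth without any moment assumption. With $f^g(u,x)=f(u,gx)$, we have
\begin{equation}\label{eq:equiv}
\Psi_f(gg')=\Psi_{f^g}(g'),\qquad\Psi_f(g\gamma)=\Psi_f(g)\quad\text{for }\gamma\in\Gamma.
\end{equation}

Let $\mathfrak{g}$ be the real subspace of those $L\in\cA$ for which the derivative of every $\Psi_f$ at $I$ in direction $L$ is zero. For $L\in\mathfrak{g}$, the first identity in \eqref{eq:equiv} gives $\frac{d}{dt}\Psi_f(e^{tL})=0$ for all $t$ and $f$. Test functions determine distributions, so $e^{tL}\in\Gamma$.

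Since $\cA$ has finite dimension, we can choose $f_1,\dots,f_q$ so that the derivative of $\Psi=(\Psi_{f_1},\dots,\Psi_{f_q})$ at $I$ has kernel exactly $\mathfrak{g}$. Let $\mathfrak{m}$ be a complement of $\mathfrak{g}$ in $\cA$. By the inverse function theorem, every $g$ near $I$ can be written as $e^Me^L$, with $M\in\mathfrak{m}$, $L\in\mathfrak{g}$, and $\|M\|+\|L\|=O(\|g-I\|)$. We have $\Psi(g)=\Psi(e^M)$, and the derivative of $\Psi$ at $I$ is injective on $\mathfrak{m}$. So for $g$ near $I$,
\begin{equation}\label{eq:growth}
\|g-e^L\|=O(\|M\|)=O(\|\Psi(g)-\Psi(I)\|).
\end{equation}
In particular, if $g\in\Gamma$ is near $I$, then $g=e^L$. The power series logarithm of such a $g$ therefore lies in $\mathfrak{g}$.

Now put $J=I-2Q$, so that $J^2=I$. Let $\gamma_0\in\Gamma$ be within $\epsilon_0$ of $J$. Apply \eqref{eq:growth} to $g=J\gamma_0^{-1}$, for which $\Psi(g)=\Psi(J)$. This gives $\gamma=e^L\gamma_0\in\Gamma$ with
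\[
\eta\triangleq\|J-\gamma\|=O(\|\Psi(J)-\Psi(I)\|)\qquad\text{and}\qquad\eta=O(\epsilon_0).
\]
Then $\gamma^2=I+O(\eta)$. If $\epsilon_0$ is small, $L'=\log(\gamma^2)$ lies in $\mathfrak{g}$, has norm $O(\eta)$, and commutes with $\gamma$. Hence $\tilde J=\gamma e^{-L'/2}$ lies in $\Gamma$, satisfies $\tilde J^2=I$, and is within $O(\eta)$ of $J$. By Lemma~\ref{lem:group}, $\tilde Q=(I-\tilde J)/2$ is the required splitting.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
Note that (B) implies (A), because $\E\{\phi_n^{[k]}(s_n^{[k]})^\Tp\}=I_V$ and $\E\Phi_n=0$. We identify a matrix in $\cA$ with zero diagonal with the vector of the off-diagonal entries of its blocks.

\subsection{Nonsingularity of the FIM}
Suppose that $L$ has zero diagonal and $\sum l_{m,n}^{[k]}z_{m,n}^{[k]}=0$ almost surely. Let $f\in C_c^\infty(\R^p)$. Applying \eqref{eq:stein} to each $S_m$, conditionally on the other sources, gives
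\[
\E\langle\nabla f(S),LS\rangle=\E\Big\{f(S)\sum l_{m,n}^{[k]}z_{m,n}^{[k]}\Big\}=0.
\]
Applied to $f(e^{tL}\,\cdot)$, this shows that $\E f(e^{tL}S)$ is constant in $t$. So $e^{tL}S\eqd S$, and $e^{tL}$ is a solution. By identifiability it is diagonal for small $t$, which forces $L=0$. Hence $F$ is nonsingular.

\subsection{The estimator}
Put $b=\log T$, and let $u(y)=b\tanh(y/b)$ act entrywise. Fix a sequence $\chi_1=0,\chi_2,\dots$ of smooth compactly supported vector fields on $\R^{K\times V}$ that is uniformly dense among the continuous compactly supported ones. It is then dense in $L^2$ of every probability distribution. Let $\mathcal{F}_T$ consist of the $\chi_j$ with $j\le b$ whose partial derivatives of orders $0$, $1$, and $2$ are bounded by $b$. These finite sets increase to the whole sequence.
\begin{enumerate}
\item From the first $T_0=\lceil T^{2/3}\rceil$ records, compute the estimator $\tilde W$ of Theorem~\ref{thm:rate}, and scale its rows to unit norm.
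\item For each $m$, let $h_m\in\mathcal{F}_T$ minimize the average over the same records of $\|\chi(Y_m)\|^2-2\dvg\chi(Y_m)$, where $Y=\tilde WX$. Write $h_m^{[k]}(v)$ for entry $(k,v)$ of $h_m$.
\item For $W\in\cA$ and $Y=WX$, let $M(W)$ be the vector with entries
\[
M_{m,n}^{[k]}(W)=\sum_{v=1}^V\widehat{\cov}\big\{h_m^{[k]}(v)(Y_m),\ u(y_n^{[k]}(v))\big\},\qquad m\ne n.
\]
Here $\widehat{\cov}$ is the empirical covariance over the remaining $T-T_0$ records. Let $\dot M(W)$ be the Jacobian at $\Theta=0$ of $\Theta\mapsto M((I+\Theta)W)$, where $\Theta$ has zero diagonal. Put
\[
\hat\Theta=-\dot M(\tilde W)^{-1}M(\tilde W),\qquad\hat W=(I+\hat\Theta)\tilde W,
\]
with $\hat\Theta=0$ if the Jacobian is singular.
\end{enumerate}

\subsection{Asymptotic expansion}
Let $\bar z$ be the average of $z$ over the last $T-T_0$ records. By the central limit theorem, it suffices to prove
\begin{equation}\label{eq:expand}
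\hat g=-F^{-1}\bar z+o_P(T^{-1/2}).
\end{equation}

By Theorem~\ref{thm:rate} and alignment, $\tilde W=W_0+O_P(T^{-1/3})$. Here $W_0$ is the nearest of the finitely many matrices with unit rows obtained from $A^{-1}$ by row scaling and a common permutation. We may prove \eqref{eq:expand} separately on the event that $W_0$ takes each of its values. Statement \eqref{eq:expand} is invariant under relabeling and rescaling the sources. So we fix one value and assume that $W_0X=S$. In what follows, expectations involving $h_m$ or $\Lambda$ are over a fresh record, conditionally on the first $T_0$ records.

\emph{Linearization.} Let $\Lambda$ be the inverse of the diagonal part of $W_0\tilde W^{-1}$, and put $\Theta_0=\Lambda W_0\tilde W^{-1}-I$. Then $\Theta_0$ has zero diagonal and $(I+\Theta_0)\tilde W=\Lambda W_0$. Both $\Theta_0$ and $\Lambda-I$ are $O_P(T^{-1/3})$.

The first and second derivatives of $M$ are bounded, uniformly in $W$, by a constant times $b^2$ times the empirical mean of $1+\|X\|^2$. This bound is $O_P(b^2)$. Taylor's formula gives
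\begin{equation}\label{eq:taylor}
M(\Lambda W_0)=M(\tilde W)+\dot M(\tilde W)\Theta_0+O_P(b^2T^{-2/3}),\qquad
\dot M(\tilde W)=\dot M(W_0)+o_P(1).
\end{equation}

\emph{The estimated scores.} By \eqref{eq:stein},
\[
\E\{\|\chi(S_m)\|^2-2\dvg\chi(S_m)\}=\E\|\chi(S_m)-\Phi_m\|^2-\E\|\Phi_m\|^2.
\]
The criterion in step 2 differs from this by $o_P(1)$, uniformly over $\mathcal{F}_T$. Indeed, replacing $\tilde W$ by $W_0$ changes it by $O_P(b^2T^{-1/3})$. Replacing the average by the expectation then changes it by $O_P(b^3T_0^{-1/2})$, by Chebyshev's inequality and a union bound. Density of the $\chi_j$ now gives $\E\|h_m(S_m)-\Phi_m\|^2\to0$ in probability.

\emph{The estimating function.} Since $b\|\Lambda-I\|\to0$ in probability, $h_m((\Lambda S)_m)$ also converges to $\Phi_m$ in $L^2$, in probability. Likewise $u((\Lambda S)_n)$ converges to $S_n$. Let $\xi$ and $\zeta$ be the centered $k$th rows of these two matrices. They are functions of $S_m$ and $S_n$ respectively, so independence gives $\E\{\xi^\Tp\zeta\}=0$ and $\E(\xi^\Tp\zeta-z_{m,n}^{[k]})^2\to0$ in probability.

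The entry $M_{m,n}^{[k]}(\Lambda W_0)$ is the empirical mean of $\xi^\Tp\zeta$, minus a product of empirical means that is $O_P(1/T)$. By Chebyshev's inequality,
\begin{equation}\label{eq:M}
M(\Lambda W_0)=\bar z+o_P(T^{-1/2}).
\end{equation}

\emph{The Jacobian.} At $W_0$, the derivative of $M_{m,n}^{[k]}$ with respect to $\theta_{m',n'}^{[l]}$ is
\begin{align*}
&\delta_{m,m'}\sum_{v,v'}\widehat{\cov}\Big\{\frac{\partial h_m^{[k]}(v)}{\partial s_m^{[l]}(v')}\,s_{n'}^{[l]}(v'),\ u(s_n^{[k]}(v))\Big\}\\
&\qquad+\delta_{n,m'}\delta_{k,l}\sum_v\widehat{\cov}\big\{h_m^{[k]}(v),\ u'(s_n^{[k]}(v))\,s_{n'}^{[k]}(v)\big\},
\end{align*}
where $h_m$ is evaluated at $S_m$. All the variables involved, and the products in each covariance, are $O(b^2(1+\|S\|))$. So the empirical covariances may be replaced by the true ones, with error $o_P(1)$.

The sources are independent and centered. The first sum therefore vanishes unless $n'=n$. In that case, by \eqref{eq:stein}, it equals
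\[
\sum_{v,v'}\E\{h_m^{[k]}(v)\phi_m^{[l]}(v')\}\,\E\{s_n^{[l]}(v')u(s_n^{[k]}(v))\},
\]
which converges in probability to $\E\{z_{m,n}^{[k]}z_{m,n}^{[l]}\}$. The second sum vanishes unless $n'=m$. In that case it equals $\sum_v\E\{u'(s_n^{[k]}(v))\}\,\E\{h_m^{[k]}(v)s_m^{[k]}(v)\}$, which converges in probability to $V$. Comparing with \eqref{eq:FIM}, we obtain $\dot M(W_0)\to F$ in probability.

Together with \eqref{eq:taylor} and \eqref{eq:M}, this gives $\hat\Theta-\Theta_0=-F^{-1}\bar z+o_P(T^{-1/2})$. Finally,
\[
\hat WW_0^{-1}=\Lambda+(\hat\Theta-\Theta_0)\tilde WW_0^{-1},
\]
where $\Lambda$ is diagonal, and both $\Lambda$ and $\tilde WW_0^{-1}$ tend to $I$ in probability. Scaling the rows to give a unit diagonal yields \eqref{eq:expand}.\hfill$\blacksquare$

\end{document}
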